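\documentclass[authoryear,3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cutting Plane Algorithms Take $n\exp(\Theta(\eps^{-s/(s+1)}))$ Iterations\\ for Euclidean Max-Sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the worst-case convergence rate of the cutting plane method for maximising the sum of distances among points selected from $n$ locations in $\R^s$, under arbitrary linear constraints.
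Bui, Spiers and Loxton proved that the method is exact, by an argument that allows $2^n$ iterations.
We show that it certifies a relative gap $\eps$ within $n\exp(O(s\eps^{-s/(s+1)}))$ iterations, and within $(1+\eps n)^{O(1/\eps)}$ iterations whatever the dimension.
The factor $n$ in the first bound disappears for cardinality and matroid constraints, and for a knapsack whose weights are at most half its capacity.
We prove matching lower bounds, both for each fixed dimension and for unrestricted dimension.
The constructions include planar instances of the generalised, capacitated and max-sum diversity problems whose exact solution requires $2^{\Omega(n)}$ cuts.
\end{abstract}

\begin{keyword}
Euclidean distance matrix \sep cutting plane methods \sep iteration complexity \sep diversity problems \sep metric entropy
\end{keyword}

\maketitle

\section{Introduction}
\label{sec:intro}

In this paper, we strengthen the exactness theorem of \citet{bui2023} for the \emph{Euclidean max-sum problem} to a sharp bound on the number of cuts.
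Let $v_1,\dots,v_n\in\R^s$ be distinct locations, let $Q$ be the matrix with entries $q_{ij}:=\norm{v_i-v_j}$, and let $P\subset\R^n$ be a polyhedron.
The problem is
\begin{align}
\tag{EMSP}\label{prob:emsp}
\max\quad & f(x):=\tfrac12\ang{Qx,x},\\
\nonumber \text{s.t.}\quad & x\in P\cap\{0,1\}^n.
\end{align}
Every subset of $\{0,1\}^n$ can occur as the feasible set.
A cardinality constraint gives the max-sum diversity problem, a knapsack constraint gives the capacitated diversity problem, and a demand constraint together with a budget gives the generalised diversity problem.
Such models are used in facility location and data selection; see \citet{marti2022} for a review.

The cutting plane method \citep{kelley1960,westerlund1995} replaces $f$ by the minimum of finitely many tangent planes, solves the resulting integer linear program, and adds the tangent plane at its solution.
Although $f$ is not concave, \citet{spiers2023} proved that the method is exact under a cardinality constraint.
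\citet[Theorem~3 and Propositions~4 and~5]{bui2023} extended this to every $P$, provided the first tangent is taken at a solution of maximum cardinality.
Their termination argument is that some iterate must repeat, which may take $2^n$ steps.
Their experiments suggest that much more is true, since they solve instances with thousands of locations in seconds.
They also note that the max-sum diversity problem gets harder as $s$ grows, and ask for difficult instances of the other models.

Later work analyses convergence for general nonlinear binary objectives \citep{bui2025}, strengthens the cuts by splitting the objective over coordinates \citep{spiers2025}, and chooses tangent points by local search \citep{buidemarchi2025}.
The standard volume argument, stated in general form by \citet[Theorem~7.2]{pirani2026}, gives $O(\eps^{-d/2})$ cuts at tolerance $\eps$, where $d$ is the number of directions in which the function is curved.
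Here $d=n-1$, even under a cardinality constraint.
For general convex binary programs, exponential growth in $n$ is unavoidable \citep{hijazi2014}.
Under a matroid constraint, \citet{cevallos2016,cevallos2019} obtain polynomial-time approximation schemes by rounding and by local search.
We know of no earlier bound for the cutting plane method on~\eqref{prob:emsp} that is polynomial in $n$ at each fixed tolerance.

Let $N_s(n,\eps)$ be the largest number of iterations that the method can take to certify a relative gap $\eps$, over all instances with $n$ locations in $\R^s$.
We prove that, for large $n$ and small $\eps>0$,
\begin{align}
\label{eq:main1}
N_s(n,\eps)&=n\exp\left(\Theta\left(\min\{n,\eps^{-s/(s+1)}\}\right)\right)\quad\text{for each fixed }s\ge1,\\
\label{eq:main2}
\max_{s\ge1}N_s(n,\eps)&=(1+\eps n)^{\Theta(1/\eps)}.
\end{align}
At a fixed tolerance, the number of cuts is therefore linear in $n$ in fixed dimension, and polynomial in $n$ in general, whatever the constraints.
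For cardinality and matroid constraints, and for a knapsack with no weight above half the capacity, it is at most $\exp(O(s\eps^{-s/(s+1)}))$, independently of $n$.
Exponential growth in $s$ does occur under a cardinality constraint.
All these bounds count integer linear programs, and not the time spent solving each one.

To see where the exponent comes from, take locations on a line and two solutions $x,y$ of equal cardinality.
Let $G_x(t)$ be the number of locations selected by $x$ to the left of $t$.
The tangent plane at $y$ overestimates $f(x)$ by
\begin{equation*}
\int_{\R}\left(G_x(t)-G_y(t)\right)^2dt.
\end{equation*}
While the gap is open, the functions $G_x$ of the iterates are thus far apart in $L^2$.
However, only $\exp(O(\eps^{-1/2}))$ monotone functions from $[0,1]$ to $[0,1]$ can be pairwise $\sqrt\eps$ apart, no matter how many jumps they have.
In higher dimensions, we replace this fact by the sampling method of Maurey \citep{pisier1981}, applied scale by scale as in the entropy estimates for convex hulls of \citet{ballpajor1990} and \citet{carl1999}.
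The same exponent governs the approximation of measures in energy distance \citep{colasanto2026}.
What is specific to~\eqref{prob:emsp} is that the quadratic form is indefinite, the solutions have different cardinalities and length scales, and the error must be compared with the optimal value rather than with the diameter of the data.

Section~\ref{sec:method} proves the upper bounds, in Theorem~\ref{thm:packing} and Proposition~\ref{prop:convergence}.
Section~\ref{sec:lower} constructs the difficult instances and proves the matching lower bounds, in Theorems~\ref{thm:lower_fixed} and~\ref{thm:lower_card}.

\section{Cutting plane algorithms}
\label{sec:method}

Let $\K:=(P\cap\{0,1\}^n)\setminus\{0\}$, let $x^*$ be an optimal solution, and put $f^*:=f(x^*)$.
We assume $f^*>0$, which means that some feasible solution selects at least two locations.
The tangent plane of $f$ at $y$ is $h(x,y):=\ang{Qy,x}-f(y)$, and its error is
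\begin{equation}
\label{eq:error}
h(x,y)-f(x)=-f(x-y).
\end{equation}
Throughout this section, $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Directional concavity}
\label{subsec:concavity}

By \citet{schoenberg1937}, there are $u_1,\dots,u_n\in\R^n$ with $q_{ij}=\norm{u_i-u_j}^2$.
For an index $o$, which we call a \emph{centre}, define the linear maps
\begin{equation*}
m(x):=\sum_{i=1}^nx_i,\qquad \ell_o(x):=\sum_{i=1}^nq_{io}x_i,\qquad \Phi_o(x):=\sum_{i=1}^nx_i(u_i-u_o).
\end{equation*}
Expanding $q_{ij}=\norm{(u_i-u_o)-(u_j-u_o)}^2$ gives
\begin{equation}
\label{eq:lorentz}
f(x)=m(x)\ell_o(x)-\norm{\Phi_o(x)}^2\qquad(x\in\R^n).
\end{equation}
In particular, $f(z)\le0$ whenever $m(z)=0$.
The following lemma is a form of the directional concavity principle of \citet{bui2023}.
We include a short proof for completeness.

\begin{lemma}
\label{lemma:direction}
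Suppose $z\in\R^n$ and $f(z)>0$.
Then $m(z)\ang{Qw,z}>0$ for all $w\in\R^n_+\setminus\{0\}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:lorentz}, $m(z)\ne0$.
The assertion is unchanged if $z$ is multiplied by a nonzero number or $w$ by a positive one, so assume $m(z)=m(w)=1$.
Then $f(z-w)\le0\le f(w)$, and hence $\ang{Qw,z}=f(z)+f(w)-f(z-w)>0$.
\end{proof}

\subsection{Separated sets}
\label{subsec:separated}

We call a set $A\subset\R^n$ \emph{$\Delta$-separated} if $-f(x-y)>\Delta$ for all distinct $x,y\in A$.
By~\eqref{eq:error}, this says that the tangent plane at any point of $A$ overestimates $f$ at every other point by more than $\Delta$.
Let $\Pi(\eps)$ be the largest size of an $\eps f^*$-separated subset of $\K$.
To bound it, we begin with Maurey's lemma \citep{pisier1981}.

\begin{lemma}
\label{lemma:maurey}
Suppose $V\subset\R^n$ has at most $M$ elements, each of squared norm at most $R$, where $M$ is a positive integer.
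Let $\kappa>0$, $a:=\min\{M,\kappa\}$ and $b:=\max\{M,\kappa\}$.
Then $\conv(V\cup\{0\})$ is covered by at most $(2eb/a)^a$ balls of radius $\sqrt{2R/\kappa}$.
\end{lemma}
\begin{proof}
If $\kappa<1$, one ball about the origin suffices.
Otherwise let $r:=\lfloor\kappa\rfloor\ge\kappa/2$.
A point of the hull is the mean of a random vector in $V\cup\{0\}$.
The average of $r$ independent copies has expected squared distance at most $R/r$ from this mean, so some outcome is within $\sqrt{2R/\kappa}$ of it.
With $a':=\min\{M,r\}\le a$, the number of possible averages is at most $\binom{M+r}{r}\le(2eb/a')^{a'}\le(2eb/a)^a$.
\end{proof}

The next lemma bounds only the total distance to the centre, so individual locations may be arbitrarily far away.

\begin{lemma}
\label{lemma:entropy}
Let $\mathcal M:=\{x\in\R^n_+:m(x)\le1,\ \ell_o(x)\le1\}$.
For every real $k>0$, the set $\Phi_o(\mathcal M)$ is covered by at most $\exp(Csk)$ balls of radius $Ck^{-(s+1)/(2s)}$.
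\end{lemma}
\begin{proof}
We use twice the fact that covers of finitely many sets give a cover of their Minkowski sum, in which the radii add and the numbers of balls multiply.

First consider the vectors $x\ge0$ with $m(x)\le1$ that are supported on $I_0:=\{i:q_{io}\le1\}$.
Let $E_0:=\{o\}$, and for $j\ge1$ let $E_j$ be a maximal subset of $I_0$ with pairwise distances greater than $2^{-j}$.
A comparison of volumes gives $|E_j|\le(1+2^{j+1})^s\le M_j:=2^{(j+2)s}$.
Choose $J\ge1$ with $E_J=I_0$.
For $1\le j\le J$, assign to each $i\in E_j$ a parent $i'\in E_{j-1}$ with $q_{ii'}\le2^{1-j}$, and let $V_j$ be the set of differences $u_i-u_{i'}$.
Following parents from $E_J$ to $E_0$ shows that
\begin{equation*}
\Phi_o(x)\in\sum_{j=1}^J\conv(V_j\cup\{0\}).
\end{equation*}
Put $t_j:=j+2-s^{-1}\log_2k$, so that $M_j=k2^{st_j}$ and $2^{-j}=4k^{-1/s}2^{-t_j}$.
Apply Lemma~\ref{lemma:maurey} to $V_j$ with $M=M_j$, $R=2^{1-j}$ and $\kappa=k2^{-t_j+|t_j|/2}$.
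The resulting radius is
\begin{equation*}
4k^{-(s+1)/(2s)}2^{-|t_j|/4}.
\end{equation*}
We have $a=\kappa$ if $t_j\ge0$, and $a=M_j$ otherwise.
In both cases $a\le k2^{-|t_j|/2}$ and $b/a\le2^{3s|t_j|}$.
The logarithm of the number of balls is therefore at most
\begin{equation*}
Csk(1+|t_j|)2^{-|t_j|/2}.
\end{equation*}
Since $t_{j+1}=t_j+1$, these two expressions sum over $j$ to at most $Ck^{-(s+1)/(2s)}$ and $Csk$.
This proves the assertion for vectors supported on $I_0$.

Now let $I_r:=\{i:2^{r-1}<q_{io}\le2^r\}$ for $r\ge1$.
For every $r\ge0$, the restriction of $x\in\mathcal M$ to $I_r$ has coordinate sum at most $2^{1-r}$.
Apply the first part to these restrictions, after multiplying them by $2^{r-1}$ and dividing all distances by $2^r$, with $k2^{-r/4}$ in place of $k$.
In the original scale, their images are covered by $\exp(Csk2^{-r/4})$ balls of radius
\begin{equation*}
2^{1-r}\,2^{r/2}\,C\left(k2^{-r/4}\right)^{-(s+1)/(2s)}\le2C\,2^{-r/4}k^{-(s+1)/(2s)},
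\end{equation*}
because $(s+1)/(2s)\le1$.
Summing over the nonempty $I_r$ completes the proof.
\end{proof}

We now take the indefinite term of~\eqref{eq:lorentz} into account.

\begin{lemma}
\label{lemma:local}
Suppose $p,\Lambda>0$, $0<\eta\le1$, and $A\subset\R^n_+$ is such that
\begin{enumerate}
\item[a.] for some centre $o$, all $x\in A$ satisfy $m(x)\le p$ and $\ell_o(x)\le\Lambda$, and
\item[b.] $A$ is $\eta p\Lambda$-separated.
\end{enumerate}
Then $|A|\le\exp(Cs\eta^{-s/(s+1)})$.
\end{lemma}
\begin{proof}
Dividing the vectors by $p$ and the distances by $\Lambda/p$ divides $f$ by $p\Lambda$, so we may assume $p=\Lambda=1$.
By Lemma~\ref{lemma:entropy}, $\Phi_o(A)$ is covered by $\exp(Cs\eta^{-s/(s+1)})$ balls of radius $\sqrt{\eta/8}$.
Split $[0,1]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta/2$.
If $x,y\in A$ have images in the same ball and coordinate sums in the same interval, then
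\begin{equation*}
-f(x-y)=\norm{\Phi_o(x-y)}^2-m(x-y)\ell_o(x-y)\le\eta/2+\eta/2,
\end{equation*}
and so $x=y$.
Finally, $\log\lceil2/\eta\rceil\le C\eta^{-1/2}\le C\eta^{-s/(s+1)}$.
\end{proof}

It remains to divide $\K$ into few classes, each satisfying condition (a) with $p\Lambda$ comparable to $f^*$.

\begin{theorem}
\label{thm:packing}
There is an absolute constant $C$ such that, for every instance of~\eqref{prob:emsp} and every $0<\eps<1$,
\begin{enumerate}
\item[a.] $\Pi(\eps)\le8n\exp(Cs\eps^{-s/(s+1)})$;
\item[b.] $\Pi(\eps)\le(1+\eps n)^{14/\eps}$;
\item[c.] $\Pi(\eps)\le\exp(Cs\eps^{-s/(s+1)})$ if $\K$ consists of the bases of a matroid, or of its nonempty independent sets, or is defined by one constraint $\sum_iw_ix_i\le b$ with $0\le w_i\le b/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_ox_o\ell_o(x)=2f(x)$, every $x\in\K$ has a centre $o(x)$ with
\begin{equation}
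\label{eq:centre}
\ell_{o(x)}(x)\le2f^*/m(x).
\end{equation}
\begin{enumerate}
\item[a.]
For $p=1,2,4,\dots$, let $\K_p:=\{x\in\K:p/2<m(x)\le p\}$ and $R_p:=16f^*/p^2$.
Associate with $x\in\K_p$ the closed ball of radius $R_p$ about $v_{o(x)}$.
As $\ell_{o(x)}(x)\le4f^*/p$, at most $p/4$ of the locations selected by $x$ lie outside this ball.
The ball therefore contains more than $p/4$ locations.

Take a maximal family of pairwise disjoint balls of this kind.
It has at most $4n/p$ members.
By maximality, for each $x\in\K_p$ there is a member whose centre $o$ is within $2R_p$ of $o(x)$, and then
\begin{equation*}
\ell_o(x)\le4f^*/p+2pR_p=36f^*/p.
\end{equation*}
Thus $\K$ splits into at most $\sum_p4n/p\le8n$ classes, and Lemma~\ref{lemma:local} applies within each class with $\Lambda=36f^*/p$ and $\eta=\eps/36$.

\item[b.]
If $\eps n\le1$, then $\Pi(\eps)\le2^n\le(1+\eps n)^{1/\eps}$.
Suppose $\eps n>1$, fix any centre $o$, and let $k:=\lceil4/\eps\rceil\le5/\eps$.
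Given $x\in\K$, draw an index $i$ with probability $x_i/m(x)$.
By~\eqref{eq:lorentz}, the random vector $m(x)(u_i-u_o)$ has mean $\Phi_o(x)$ and total variance $f(x)\le f^*$.
Hence there is a multiset of $k$ indices for which the average of these vectors is within $\sqrt{f^*/k}$ of $\Phi_o(x)$.

If $x$ and $y$ have the same cardinality and the same multiset, then $-f(x-y)=\norm{\Phi_o(x-y)}^2\le4f^*/k\le\eps f^*$.
Consequently,
\begin{equation*}
\Pi(\eps)\le n\binom{n+k}{k}\le n\left(e(1+\eps n)\right)^{5/\eps}\le(1+\eps n)^{14/\eps},
\end{equation*}
where we used $n\le(1+\eps n)^{1/\eps}$ and $e\le(1+\eps n)^{3/2}$.

\item[c.]
Let $x^0\in\K$ have maximum cardinality $p\ge2$, and put $o:=o(x^0)$.
We claim that each $y\in\K$ is a sum of at most three binary vectors $y'$ with the following property: there is a binary $x'\le x^0$ with $m(x')\ge\lfloor p/2\rfloor$ such that one feasible solution dominates both $x'$ and $y'$.

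For a matroid, split $y$ into two parts of size at most $\lceil p/2\rceil$, and extend each to a basis using elements of the basis $x^0$.
For a knapsack, list the items of $y$ and split them into the longest initial segment of weight at most $b/2$, the next item, and the rest.
Each part weighs at most $b/2$, and so do the $\lfloor p/2\rfloor$ lightest items of $x^0$.
This proves the claim.

Summing $q_{jo}\le q_{ij}+q_{io}$ with weights $x_i'y_j'$, and using~\eqref{eq:centre}, we obtain
\begin{equation*}
m(x')\ell_o(y')\le\ang{Qx',y'}+m(y')\ell_o(x')\le2f^*+2f^*.
\end{equation*}
As $m(x')\ge p/3$, it follows that $\ell_o(y)\le36f^*/p$ for all $y\in\K$.
A single application of Lemma~\ref{lemma:local} now suffices.\qedhere
\end{enumerate}
\end{proof}

The proof of part (b) uses only the representation $q_{ij}=\norm{u_i-u_j}^2$.
It therefore applies to all distances of negative type, including the $\ell_1$ and squared Euclidean distances.

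\subsection{Convergence}
\label{subsec:convergence}

For a finite nonempty set $A\subset\K$, the cutting plane model is
\begin{equation}
\tag{$\text{ILP}_A$}\label{prob:ilp}
\max\left\{\theta:\ x\in\K,\ \theta\le h(x,y)\text{ for all }y\in A\right\}.
\end{equation}
Algorithm~\ref{algo:ilp} is the first algorithm of \citet{bui2023}, with a relative tolerance $\eps\in[0,1)$ in its stopping test.
Their version is the case $\eps=0$, and the tolerance does not affect the iterates.
Ties may be broken arbitrarily, both here and in the lower bounds of Section~\ref{sec:lower}.

\begin{algorithm}[H]
\SetAlgoLined
Choose $x^0\in\K$ of maximum cardinality\\
$k\gets0$, $A_1\gets\{x^0\}$, $LB_0\gets f(x^0)$, $UB_0\gets+\infty$\\
\While{$LB_k<(1-\eps)UB_k$}{
$k\gets k+1$\\
Let $(x^k,\theta^k)$ be an optimal solution of $(\text{ILP}_{A_k})$\\
$UB_k\gets\theta^k$, $LB_k\gets\max\{LB_{k-1},f(x^k)\}$, $A_{k+1}\gets A_k\cup\{x^k\}$
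}
\caption{Repeated~\eqref{prob:ilp} method with tolerance $\eps$.}
\label{algo:ilp}
\end{algorithm}

\begin{proposition}
\label{prop:convergence}
Algorithm~\ref{algo:ilp} maintains $LB_k\le f^*\le UB_k$ and stops after $T$ iterations, where
\begin{enumerate}
\item[a.] $T\le\Pi(\eps)$ if $\eps>0$, and
\item[b.] $T\le\Pi(\eta)+|\{x\in\K:f(x)\ge(1-\eta)f^*\}|$ for every $\eta\in(0,1)$ if $\eps=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first recall why the cuts are valid.
Suppose $h(x^*,x^j)<f^*$ for some $j$.
Then $z:=x^*-x^j$ has $f(z)>0$ by~\eqref{eq:error}.
Since $\ang{Q(x^*+x^j),z}=2(f^*-f(x^j))\ge0$, Lemma~\ref{lemma:direction} gives $m(z)>0$.
For $j=0$ this contradicts the choice of $x^0$.
For $j\ge1$, the same lemma gives $h(x^*,x^i)>h(x^j,x^i)\ge\theta^j$ for all $i<j$, which contradicts the optimality of $(x^j,\theta^j)$.
Hence $\theta^k\ge f^*$ for all $k\ge1$.

If the algorithm does not stop after iteration $k\ge1$, then for every $j<k$,
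\begin{equation*}
-f(x^k-x^j)=h(x^k,x^j)-f(x^k)\ge\theta^k-f(x^k)>\eps\theta^k\ge\eps f^*.
\end{equation*}
These iterates are thus distinct, so $T$ is finite, and $\{x^0,\dots,x^{T-1}\}$ is $\eps f^*$-separated.
This proves (a).
If $f(x^k)<(1-\eta)f^*$, then $\theta^k-f(x^k)>\eta f^*$.
The iterates with this property therefore form an $\eta f^*$-separated set, which proves (b).
\end{proof}

Together with Theorem~\ref{thm:packing} and the trivial bound $\Pi(\eps)\le2^n$, part (a) gives the upper bounds in~\eqref{eq:main1} and~\eqref{eq:main2}.
By part (b), exact solution takes polynomially many iterations whenever, for some fixed $\eta$, only polynomially many solutions are within a factor $1-\eta$ of optimal.

The separation argument does not need $x^k$ to be optimal for the model.
Any scheme that keeps its tangent planes, and adds one at $x\in\K$ only when the model exceeds $f(x)$ by more than $\eps f^*$, adds at most $\Pi(\eps)$ of them.
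This covers the forced cardinality method of \citet{bui2023} when its lazy cuts are generated with that tolerance.

\section{Difficult instances}
\label{sec:lower}

We now show that the bounds are sharp.
For a finite set $S\subset\R^n$ and a number $U$, let $\chi(S,U)$ be the least number of convex sets that cover $S$ and on each of which $f\le U$.
This number is nonincreasing in $U$.
Counting the solutions that one convex piece can contain is a familiar way to bound outer approximations and search trees from below \citep{hijazi2014,dey2023}.

\begin{lemma}
\label{lemma:cover}
Suppose Algorithm~\ref{algo:ilp} stops after $T$ iterations.
Let $S\subset\K$ and $\zeta\ge0$ be such that $f(x-x^j)\le\zeta$ for all $x\in\conv S$ and $j<T$.
Then $T\ge\chi(S,f^*/(1-\eps)+\zeta)$.
\end{lemma}
\begin{proof}
By the optimality of $\theta^T$, the convex sets $\{x\in\conv S:h(x,x^j)\le\theta^T\}$, $j<T$, cover $S$.
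On each of them, \eqref{eq:error} and the stopping test give $f\le\theta^T+\zeta\le f^*/(1-\eps)+\zeta$.
\end{proof}

By~\eqref{eq:lorentz}, we may take $\zeta=0$ when all feasible solutions have the same cardinality.
All our lower bounds are bounds on $\chi$.
Hence they also apply to any other family of linear cuts that overestimate $f$ on $\conv\K$ and certify the gap, however the cuts are chosen.
This includes the tangent planes of the usual concave reformulation $f(x)+\frac\rho2\sum_ix_i(1-x_i)$, at integer or fractional points.
They also bound the number of leaves of a branch and bound tree in which each leaf is a convex region on which the bound overestimates $f$.

Several of the constructions have a common form.
Put
\begin{equation*}
\bar x:=(\tfrac12,\dots,\tfrac12),\qquad F:=f(\bar x),\qquad w:=Q\bar x,\qquad Z:=\{z\in\R^n:\ang{w,z}=0\}.
\end{equation*}
The weights $w_i$ are positive and sum to $4F$, and
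\begin{equation}
\label{eq:split}
f(t\bar x+z)=t^2F+f(z)\qquad(t\in\R,\ z\in Z).
\end{equation}

\begin{lemma}
\label{lemma:cube}
Suppose there are $\alpha,\beta>0$ and $z^1,\dots,z^d\in Z$ such that
\begin{enumerate}
\item[a.] $-f(z)\ge\alpha\norm z^2$ for all $z\in Z$,
\item[b.] $-f(\sum_ja_jz^j)\le\beta\norm a^2$ for all $a\in\R^d$, and
\item[c.] $S:=\{\bar x+\sum_j\sigma_jz^j:\sigma\in\{-1,1\}^d\}\subset\{0,1\}^n$.
\end{enumerate}
Let $\delta:=\alpha n/4$.
Then every binary $x$ with $\ang{w,x}\le2F$ has $f(x)\le F-\delta$, and
\begin{equation}
\label{eq:chi}
\chi(S,F-\delta/4)\ge\exp\left(\delta/(8\beta)\right).
\end{equation}
If $S\subset\K\subset\bar x+Z$ and $\eps\le\delta/(2F)$, then Algorithm~\ref{algo:ilp} takes at least $\exp(\delta/(8\beta))$ iterations.
\end{lemma}
\begin{proof}
Write such a binary $x$ as $t\bar x+z$, with $0\le t\le1$ and $z\in Z$.
Every coordinate of $z$ has absolute value at least $t/2$, so~\eqref{eq:split} and (a) give $f(x)\le t^2(F-\delta)$.
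Points of $S$ have $t=1$ and $f\ge0$, so $F\ge\delta$, and the first assertion follows.

Let $D$ be a convex set that meets $S$ and on which $f\le F-\delta/4$.
Let $\Sigma$ be the set of sign vectors whose points lie in $D$.
For $a\in\conv\Sigma$, condition (b) gives
\begin{equation*}
F-\beta\norm a^2\le f\Big(\bar x+\sum_ja_jz^j\Big)\le F-\delta/4.
\end{equation*}
Hence the point $a^*$ of $\conv\Sigma$ nearest to the origin has $\norm{a^*}^2\ge\delta/(4\beta)$.
Every $\sigma\in\Sigma$ satisfies $\ang{a^*,\sigma}\ge\norm{a^*}^2$.
By Hoeffding's inequality, a uniformly random sign vector does so with probability at most $\exp(-\norm{a^*}^2/2)$.
Thus $|\Sigma|\le2^d\exp(-\delta/(8\beta))$, which proves~\eqref{eq:chi}.

Finally, $f^*\le F-\delta$ and $\eps\le\delta/(2F)$ imply
\begin{equation}
\label{eq:stop}
f^*/(1-\eps)\le F-\delta/2.
\end{equation}
If $\K\subset\bar x+Z$, then (a) allows us to apply Lemma~\ref{lemma:cover} with $\zeta=0$.
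\end{proof}

\subsection{Generalised diversity problem}

In this subsection and the next, $s$ is fixed, and $c,C$ are positive constants that depend only on $s$ and may change between occurrences.
Let $L$ be a multiple of $2^{s+1}$, and take the $n=L^s$ points of the grid $\{1,\dots,L\}^s$ as locations.
The mean difference of first coordinates is $(L^2-1)/(3L)\ge L/4$, so
\begin{equation}
\label{eq:F}
n^2L/32\le F\le\sqrt s\,n^2L/8.
\end{equation}
Let $\mathcal R$ be the reflection that replaces the first coordinate $t$ by $L+1-t$.
It divides the grid into mirror pairs, and it acts on $\R^n$ by a permutation that preserves $f$ and $w$.

\begin{lemma}
\label{lemma:grid}
On the grid, the hypotheses of Lemma~\ref{lemma:cube} hold with $\alpha\ge c$, $\beta\le C$, and vectors $z^j$ that satisfy $\mathcal Rz^j=-z^j$.
\end{lemma}
\begin{proof}
We use the Fourier method for estimating eigenvalues of distance matrices; see \citet{ball1992}.
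The integral $\int_{\R^s}(1-\cos\ang{\xi,v})\norm\xi^{-s-1}d\xi$ converges, and it is rotation invariant and homogeneous of degree one in $v$.
It is therefore a positive multiple of $\norm v$.
Write $\hat z(\xi):=\sum_iz_i\exp(\mathrm i\ang{\xi,v_i})$.
Since the locations are integer points, every $z$ with $m(z)=0$ satisfies
\begin{equation}
\label{eq:fourier}
-f(z)=\int_{[-\pi,\pi]^s}|\hat z(\xi)|^2W(\xi)\,d\xi,\qquad W(\xi):=\omega_s\sum_{l\in\mathbb Z^s}\norm{\xi+2\pi l}^{-s-1},
\end{equation}
where $\omega_s>0$ depends only on $s$.
On the cube of integration, $c\le W(\xi)\le C\norm\xi^{-s-1}$.

By Parseval's identity, $-f(z_0)\ge c\norm{z_0}^2$ whenever $m(z_0)=0$.
Write $z\in Z$ as $z_0+t\bar x$ with $m(z_0)=0$.
Then~\eqref{eq:split} gives $f(z_0)=f(z)+t^2F$.
As $F\ge c\norm{\bar x}^2$ and $\ang{z_0,\bar x}=0$,
\begin{equation*}
-f(z)=-f(z_0)+t^2F\ge c\norm{z_0}^2+ct^2\norm{\bar x}^2=c\norm z^2.
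\end{equation*}
This is condition (a).

For (b), we need a sign pattern whose Fourier transform cancels the singularity of $W$.
We take the Prouhet--Thue--Morse signs $\tau_t\in\{-1,1\}$, defined by
\begin{equation*}
\tau(X)=\sum_{t=0}^{2^s-1}\tau_tX^t:=\prod_{r=0}^{s-1}\left(1-X^{2^r}\right).
\end{equation*}
They sum to zero, and $|\tau(e^{\mathrm i\xi_1})|\le C|\xi_1|^s$.
Since $2s\ge s+1$, we have $|\tau(e^{\mathrm i\xi_1})|^2W(\xi)\le C$ on the cube.

Partition the half of the grid with first coordinate at most $L/2$ into $d=n/2^{s+1}$ segments, each made of $2^s$ consecutive points in the first coordinate direction.
Let $y^j\in\R^n$ carry the signs $\tau_t$ along segment $j$ and vanish elsewhere, and let $g_j$ be the first point of that segment.
For $y=\sum_ja_jy^j$ we have $\hat y(\xi)=\tau(e^{\mathrm i\xi_1})\sum_ja_j\exp(\mathrm i\ang{\xi,g_j})$.
Hence~\eqref{eq:fourier} and Parseval's identity give $-f(y)\le C\norm a^2$.

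Put $z^j:=(y^j-\mathcal Ry^j)/2$.
These vectors lie in $Z$, because $\mathcal Rw=w$.
Their supports partition the grid and their nonzero entries are $\pm\frac12$, so (c) holds.
By~\eqref{eq:fourier}, $\sqrt{-f}$ is a norm on the vectors with zero sum, and it is invariant under $\mathcal R$.
The triangle inequality gives $-f(\sum_ja_jz^j)\le-f(y)\le C\norm a^2$, which is (b).
\end{proof}

The equation $\ang{w,x}=2F$ defines a generalised diversity problem in which each site has capacity and cost $w_i$, and the demand and the budget both equal $2F$.

\begin{theorem}
\label{thm:lower_fixed}
For every $s\ge1$ there are $c,C>0$ with the following properties.
\begin{enumerate}
\item[a.] On the grid, let $\K$ be defined by $\ang{w,x}=2F$, or by selecting exactly one location from each mirror pair.
If $0\le\eps\le cn^{-(s+1)/s}$, then Algorithm~\ref{algo:ilp} takes at least $e^{cn}$ iterations.
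\item[b.] For all $n$ and $\eps>0$ with $\kappa:=\min\{n,\eps^{-s/(s+1)}\}\ge C$, we have $N_s(n,\eps)\ge ne^{c\kappa}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item[a.]
Both feasible sets lie between $S$ and $\bar x+Z$.
By Lemma~\ref{lemma:grid} and~\eqref{eq:F}, we have $\delta/(8\beta)\ge cn$ and $\delta/(2F)\ge c/(nL)=cn^{-(s+1)/s}$.
Now apply Lemma~\ref{lemma:cube}.

\item[b.]
Let $c_1$ be the constant obtained in (a).
Take the largest multiple $L$ of $2^{s+1}$ for which $n_0:=L^s$ satisfies $n_0\le n$ and $\eps\le c_1n_0^{-(s+1)/s}$.
For large $\kappa$ it exists, and $n_0\ge c\kappa$.
Let $S$, $F$ and $\delta$ refer to this grid.
Place $\lfloor n/n_0\rfloor$ translates of the grid at mutual distances greater than $4F$, and place any remaining locations at other distinct points.
Let $\K$ consist of the vectors that equal a member of $S$ on one translate and vanish elsewhere, and take $P=\conv\K$.

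The midpoint of two solutions from different translates has $f>F$.
A convex set on which $f\le F-\delta/4$ therefore contains solutions from at most one translate.
By~\eqref{eq:chi},
\begin{equation*}
\chi(\K,F-\delta/4)\ge\lfloor n/n_0\rfloor e^{c_1n_0}\ge ne^{c_1n_0/2}
\end{equation*}
when $n_0$ is large.
All solutions have cardinality $n_0/2$, and~\eqref{eq:stop} holds, so Lemma~\ref{lemma:cover} completes the proof.\qedhere
\end{enumerate}
\end{proof}

Part (b) completes the proof of~\eqref{eq:main1}.
The second feasible set in part (a) consists of the bases of a partition matroid, so the power of $\eps$ in Theorem~\ref{thm:packing}.c is also optimal for every $s$.

\subsection{Capacitated diversity problem}

With a single inequality, a tangent plane at a feasible point may lie below $f$ on part of $\conv S$.
The next proof shows that, for the tangent planes generated by the algorithm, this effect is too small to help.

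\begin{proposition}
\label{prop:knapsack}
Let $s\ge2$, let $L$ be sufficiently large, and let $\K$ be defined on the grid by $\ang{w,x}\le2F$.
If $0\le\eps\le cn^{-(s+1)/s}$, then Algorithm~\ref{algo:ilp} takes at least $e^{cn}$ iterations.
\end{proposition}
\begin{proof}
We have $w_{\max}:=\max_iw_i\le\sqrt s\,nL/2$, which is at most $F$ for large $L$ by~\eqref{eq:F}.
The total weight is $4F$, so every feasible solution omits at least two locations.

No iterate $x^j$ remains feasible when two locations are added to it.
For $j=0$ this follows from maximum cardinality.
For $j\ge1$, adding two locations strictly increases every $h(\cdot,x^i)$ with $i<j$, because $Qx^i$ is nonnegative and has at most one zero entry.
This would contradict optimality.

Write $x^j=t\bar x+z$ with $z\in Z$.
The unused capacity is $2(1-t)F$, and we have just shown that it is less than $2w_{\max}$.
For $x\in\conv S\subset\bar x+Z$, equations~\eqref{eq:split} and~\eqref{eq:F} give
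\begin{equation*}
f(x-x^j)\le(1-t)^2F\le w_{\max}^2/F\le8sL.
\end{equation*}
Since $\delta\ge cL^s$ and $s\ge2$, this is at most $\delta/4$ for large $L$.
The bound $f^*\le F-\delta$ of Lemma~\ref{lemma:cube} applies to $\K$, so~\eqref{eq:stop} holds.
Lemma~\ref{lemma:cover} with $\zeta=\delta/4$ and~\eqref{eq:chi} now give the result.
\end{proof}

No weight exceeds half the capacity here, so these instances also fall under Theorem~\ref{thm:packing}.c.

\subsection{Max-sum diversity problem}

We finish with a single cardinality constraint $m(x)=p$, for which Lemma~\ref{lemma:cover} always applies with $\zeta=0$.
Part (a) below completes the proof of~\eqref{eq:main2}.
Part (b) shows that the factor $s$ in the exponent of Theorem~\ref{thm:packing}.c is necessary at fixed tolerance, and part (c) gives a difficult instance in the plane.

\begin{theorem}
\label{thm:lower_card}
Under a cardinality constraint, Algorithm~\ref{algo:ilp} takes at least
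\begin{enumerate}
\item[a.] $(1+\eps n)^{1/(80\eps)}$ iterations on the vertices of a regular simplex, for a suitable $p$, if $n\ge60$ and $0<\eps\le1/4$;
\item[b.] $\lfloor e^{s/625}/2\rfloor$ iterations on a suitable instance in $\R^s$ with $p=2$, if $0\le\eps\le1/4$;
\item[c.] $e^{n/604}$ iterations on the vertices of a regular $n$-gon with $p=n/2$, if $n\ge4$ is even and $0\le\eps\le1/(2\pi n^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item[a.]
Take unit edge length, so that $f(x)=(m(x)^2-\norm x^2)/2$.
Put $p:=\min\{\lfloor1/(2\eps)\rfloor,\lfloor n/30\rfloor\}\ge2$ and $r:=\lfloor n/p\rfloor\ge30$.
Then $f^*=(p^2-p)/2$, and $\eps p\le1/2$ gives $f^*/(1-\eps)\le U:=p^2/2-p/4$.
Fix $p$ disjoint groups of $r$ locations, and let $S$ consist of the solutions that select one location from each group.

Let $D$ be a convex set that meets $S$ and on which $f\le U$.
The point $y$ of $\conv(D\cap S)$ nearest to the origin has $\norm y^2\ge p/2$, so $\ang{y,x}\ge p/2$ for all $x\in D\cap S$.
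For uniformly random $x\in S$, the number $\ang{y,x}$ is a sum of independent $[0,1]$-valued variables, and its mean is $\mu=p/r$.
Chernoff's bound $\Pr(\ang{y,x}\ge t)\le(e\mu/t)^t$, for $t\ge\mu$, gives
\begin{equation*}
|D\cap S|/|S|\le(2e/r)^{p/2}\le r^{-p/4}.
\end{equation*}
Hence the algorithm takes at least $r^{p/4}$ iterations.
If $p=\lfloor n/30\rfloor$, this is at least $30^{n/240}\ge e^{n/80}\ge(1+\eps n)^{1/(80\eps)}$.
Otherwise $p\ge1/(4\eps)$ and $r\ge\max\{30,2\eps n-1\}\ge1+\eps n$, which also suffices.

\item[b.]
We may assume $n:=\lfloor e^{s/625}\rfloor\ge2$.
Choose $n$ independent uniform points of $\{-1,1\}^s$.
By Hoeffding's inequality, the Hamming distance of a given pair lies outside $[0.46s,0.54s]$ with probability at most $2e^{-2s/625}$.
For some choice this happens for no pair, and after rescaling all Euclidean distances lie in $[1,1.1]$.
Then $f^*/(1-\eps)<3/2$, while the midpoint of two solutions with disjoint supports has $f\ge6/4$.
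Apply Lemma~\ref{lemma:cover} to $\lfloor n/2\rfloor$ solutions with disjoint supports.

\item[c.]
Place the vertices on a circle of unit diameter, so that $q_{ij}=|\sin(\pi(i-j)/n)|$.
The weights $w_i$ are equal, so $\bar x+Z$ is the hyperplane $m(x)=n/2$.
For $z\in Z$, the Fourier series of $|\sin|$ gives
\begin{equation*}
-f(z)=\frac2\pi\sum_{l\ge1}\frac{|\hat z(l)|^2}{4l^2-1},\qquad\hat z(l):=\sum_{j=1}^nz_je^{2\pi\mathrm ijl/n}.
\end{equation*}
The sum of $|\hat z(l)|^2$ over $l=1,\dots,n$ is $n\norm z^2$, so condition (a) of Lemma~\ref{lemma:cube} holds with $\alpha=1/(2\pi n)$.

For $j\le n/2$, let $z^j$ have entry $\frac12$ at $2j$, entry $-\frac12$ at $2j-1$, and zeros elsewhere.
Then (c) holds.
For $z=\sum_ja_jz^j$ we have $|\hat z(l)|^2=\sin^2(\pi l/n)B_l$, where the numbers $B_l:=|\sum_ja_je^{4\pi\mathrm ijl/n}|^2$ sum to $n\norm a^2$ over any $n$ consecutive values of $l$.
The ratio $\sin^2(\pi l/n)/(4l^2-1)$ is at most $\pi^2/(3n^2)$ for all $l\ge1$, and at most $1/(3r^2n^2)$ when $l>rn$ and $r\ge1$.
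Therefore
\begin{equation*}
-f(z)\le\frac{2}{3\pi n}\left(\pi^2+\frac{\pi^2}{6}\right)\norm a^2\le\frac3n\norm a^2.
\end{equation*}
Lemma~\ref{lemma:cube} applies with $\beta=3/n$, $\delta=1/(8\pi)$ and $F\le n^2/8$.
It gives at least $\exp(n/(192\pi))\ge e^{n/604}$ iterations.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion and future work}

We have replaced finite convergence of the cutting plane method for~\eqref{prob:emsp} by the worst-case rates~\eqref{eq:main1} and~\eqref{eq:main2}, which are sharp up to constant factors in the exponents.
For the constraints in Theorem~\ref{thm:packing}.c, the number of cuts at a given tolerance is bounded in terms of the number of coordinates alone.
This is consistent with the behaviour reported by \citet{spiers2023,spiers2025} and \citet{bui2023}.
At zero tolerance, grids and regular polygons force exponentially many cuts already in the plane, and so provide difficult instances of the kind requested by \citet{bui2023}.

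Three questions remain.
First, for a single cardinality constraint in the plane, our bounds are $\exp(\Omega(\eps^{-1/2}))$ and $\exp(O(\eps^{-2/3}))$, and we have not determined the correct exponent.
Second, the constant in the lower bound of~\eqref{eq:main1} depends on $s$, so the rate when $s$ and $1/\eps$ grow together is not fully known.
Finally, our lower bounds do not count cuts in a space with several auxiliary variables, such as those of \citet{spiers2025}, and they do not cover relaxations that use $x_i^2=x_i$ to pass below $f$ at fractional points.
The instances of Section~\ref{sec:lower} are natural tests for both approaches.

\end{document}
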